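# A Sharp Threshold for Guaranteed Feasibility in Linear Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear social choice, a dictatorship always returns a ranking that some weight vector induces, while the standard voting rules do not. We ask what any rule that reads only the ballots can return with this guarantee. Call a ranking *safe* for a profile if it is feasible for every feature matrix that could have produced the profile. We characterize safe rankings and prove that they obey an all-or-nothing law for $n$ uniformly random ballots over $m$ alternatives. If $n\le(\frac12-\epsilon)m^2\ln\ln m$, then with high probability only the ballots and their reversals are safe. If $n\ge(\frac12+\epsilon)m^2\ln\ln m$, then with high probability all $m!$ rankings are safe. The same method locates the number of voters at which a random profile first requires the maximum Euclidean dimension.

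**Keywords:** Linear Social Choice · Feasibility · Sharp Thresholds

## 1 Introduction

In linear social choice (Ge et al., 2024), alternatives are points in a feature space and each voter ranks them by a linear function. A ranking of this form is called *feasible*. Feasibility matters when the collective ranking must be deployed as a model, as with a linear reward learned from human feedback.

Classical voting rules never see the features, so they may turn feasible ballots into an infeasible outcome. Chadwick et al. (2026) show that this happens for positional scoring rules, pairwise-majority consistent rules, instant-runoff voting, and approval voting. Among rules that return full rankings, their only positive result is for dictatorships.

One can also guarantee feasibility by selecting a ballot in a profile-dependent way, or by reversing one. We ask whether there is more room than that: *Which rankings can be certified feasible from the ballots alone?* Answering this question treats all social welfare functions at once.

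### 1.1 Related Work

Ge et al. (2024) introduce the model and exhibit an infeasible majority ranking. They restore feasibility with a rule that consults the features. Chadwick et al. (2026), whose work is closest to ours, construct counterexamples rule by rule. Nasipuri et al. (2026) measure the slack needed to satisfy voting axioms for a given feature matrix, and certify infeasibility through Gordan's theorem. We use the same certificate, but let the matrix range over all those consistent with the ballots.

Our question also concerns the dimension needed to represent a profile. Bogomolnaia and Laslier (2007) show that the Condorcet cycle on $m$ alternatives requires Euclidean dimension $m-1$, which is the maximum. Thorburn et al. (2022) ask what proportion of profiles are not $d$-Euclidean, and bound it by searching for such cycles. For $d=m-2$, their bound is negligible until the number of voters is of order $m!$. We find the sharp threshold for this case.

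Several of our techniques are borrowed. Counting the corners of an uncovered region is a standard approach to random coverage (Gilbert, 1965). Strengthening a weak second-moment bound by concentration goes back to Frieze (1990). Bounding the effect of one added constraint follows work on the perceptron (Talagrand, 1999; Xu, 2021). The Lyapunov function we use for a walk in a wedge is of a standard kind (Menshikov et al., 2016).

### 1.2 Our Contributions

First, we characterize the rules for which attainability always implies feasibility, and show that the neutral, separable ones are dictatorial. Second, as our main result, we drop all axioms and determine the entire set of safe rankings for almost every profile, outside a narrow window around $n=\frac12m^2\ln\ln m$. Below the window, an always-feasible rule can only copy or reverse a ballot. Above it, feasibility imposes no constraint. Third, we show that the threshold doubles for nonnegative weights and for Euclidean representability.

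## 2 Model and Notation

Let $A$ be a set of $m$ alternatives. A *feature matrix* $M\in[0,1]^{m\times k}$ has a row $\alpha_a$ for each $a\in A$, and $k$ is unrestricted. A ranking is *feasible* for $M$ if the utilities $\beta\cdot\alpha_a$ strictly decrease along it for some $\beta\in\mathbb R^k$. As in Ge et al. (2024), strictness rules out $\beta=0$.

A *profile* $P=(\sigma_1,\dots,\sigma_n)$ consists of $n\ge1$ rankings, called *ballots*. A matrix is *consistent* with $P$ if every ballot is feasible for it. A *voting rule* maps profiles to rankings.

**Definition 1 (Safe rankings).** *A ranking is safe for $P$ if it is feasible for every matrix consistent with $P$. A rule $f$ is always feasible if $f(P)$ is safe for every $P$.*

Thus $f$ is always feasible exactly when, for every $M$, attainability under $f$ implies feasibility.

**Blocking.** For $c\in\mathbb R^A$, write $c(S)=\sum_{a\in S}c_a$, and let $H=\{c:c(A)=0\}$. A *prefix* of a ranking is the set of its top $t$ alternatives, where $1\le t<m$. Its *ends* are its first and last alternatives. Let
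$$K_\sigma=\{c\in H: c(S)\ge0\text{ for every prefix }S\text{ of }\sigma\}.$$

**Definition 2 (Blocking).** *A ranking $\sigma$ blocks $c\in H$ if $c\in K_\sigma\cup-K_\sigma$. Otherwise $c$ survives $\sigma$, meaning that it has both a positive and a negative prefix sum along $\sigma$.*

**Random profiles.** A *random profile* has independent, uniformly distributed ballots. "With high probability" (whp) means with probability tending to $1$ as $m\to\infty$. We write $L=\ln\ln m$, and $e_a$ for the unit vector of alternative $a$.

## 3 Theoretical Results

### 3.1 Always-Feasible Rules

**Theorem 1.** *A ranking $\tau$ is safe for $P$ if and only if every vector in $K_\tau$ is blocked by some ballot. If $\tau$ is unsafe, it is infeasible for a consistent matrix with $m-2$ features.*

*Proof.* For $\sigma=a_1\succ\dots\succ a_m$, each $c\in H$ is a combination of the vectors $e_{a_t}-e_{a_{t+1}}$, with its prefix sums as coefficients. By Gordan's theorem, $\sigma$ is infeasible for $M$ if and only if $c^\top M=0$ for some nonzero $c\in K_\sigma$.

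If $\tau$ is infeasible for a consistent $M$, the resulting $c\in K_\tau$ must therefore survive every ballot. Conversely, suppose $c\in K_\tau$ survives every ballot. Let the columns of $M$ be a basis of $H\cap c^\perp$, scaled and shifted into $[0,1]$. The only vectors of $H$ annihilating $M$ are the multiples of $c$. Hence every ballot is feasible and $\tau$ is not. ∎

Every $c\in H$ lies in some $K_\tau$, as one sees by sorting its entries. So all rankings are safe exactly when no vector survives the profile. Equivalently, no consistent matrix has fewer than $m-1$ features.

*Example 1.* A compromise can be safe. Take the ballots $a_2\succ a_1\succ a_3\succ a_4$ and $a_1\succ a_3\succ a_2\succ a_4$. If $c$ has prefix sums $x,y,z\ge0$ along $a_1\succ a_2\succ a_3\succ a_4$, then its prefix sums along the ballots are $(y-x,y,z)$ and $(x,x+z-y,z)$. One of these triples is nonnegative, so $a_1\succ a_2\succ a_3\succ a_4$ is safe.

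*Example 2.* The $m$ rotations of one ranking make every ranking safe, by Lemma 1 in the appendix.

One axiom gives a converse to the dictatorship theorem of Chadwick et al. (2026). Fix $n$, and consider a rule defined on all finite sets of alternatives. It is *neutral* if it commutes with renaming alternatives. It is *separable* if, whenever all voters rank a set $B$ above its complement, it returns its outcome on $B$ followed by its outcome on the complement.

**Theorem 2.** *A neutral, separable rule is always feasible if and only if it is dictatorial.*

*Proof.* Dictatorships are always feasible. Suppose instead that for every voter $i$ there is a profile, on a set $A_i$, whose outcome differs from ballot $i$. Append a unanimously last alternative, so that the outcome is not the reversal of ballot $i$ either. Make the sets $A_i$ disjoint and concatenate the profiles. Let $m$ be the total number of alternatives.

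Let column $i$ of $M$ represent ballot $i$, with consecutive gaps $nm$ inside $A_i$ and $1$ elsewhere, and scale $M$ into $[0,1]$. Given $\beta\ne0$, choose $i$ maximizing $|\beta_i|$. On $A_i$, column $i$ outweighs all the others, so $\beta$ induces ballot $i$ or its reversal there. By separability, $\beta$ does not induce the outcome. ∎

### 3.2 The Threshold

Without axioms, Examples 1 and 2 suggest that an always-feasible rule may have many choices, even with few voters. Our main result shows that such profiles are exceptional.

**Theorem 3.** *Fix $\epsilon\in(0,\frac12)$, and let $P$ be a random profile of $n$ ballots.*

1. *If $n\le(\frac12-\epsilon)m^2\ln\ln m$, then whp the safe rankings are exactly the ballots and their reversals.*
2. *If $n\ge(\frac12+\epsilon)m^2\ln\ln m$, then whp every ranking is safe.*

*Proof sketch (the full proof is in the appendix).* A ballot blocks a generic vector with probability $2/m$. Two vectors are rarely blocked together once their angle is somewhat larger than $1/\ln m$. There are about $(\ln m)^m$ directions at that resolution, each surviving with probability about $e^{-2n/m}$. These quantities balance at $n=\frac12m^2\ln\ln m$.

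Part 1 requires a survivor in each of almost $m!$ cones. We handle each cone with a vector supported on $O(\ln\ln m)$ alternatives, and extend that vector to a survivor. There are few enough types of such vectors for a union bound.

**Corollary 1.** *In the range of part 1, every always-feasible rule returns a ballot or a reversed ballot on a $1-o(1)$ fraction of profiles. In the range of part 2, every rule agrees with some always-feasible rule on a $1-o(1)$ fraction of profiles.*

*Proof.* The first statement is immediate. For the second, replace each unsafe outcome by the first ballot. ∎

### 3.3 Nonnegative Weights and Euclidean Preferences

When all features are desirable, it is natural to require $\beta\ge0$ in the definition of feasibility. This variant is closely tied to spatial voting. A profile is *$d$-Euclidean* if voters and alternatives can be placed in $\mathbb R^d$ so that every ballot lists the alternatives by strictly increasing distance from its voter.

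**Theorem 4.** *Fix $\epsilon\in(0,1)$, and let $P$ be a random profile of $n$ ballots.*

1. *If $n\le(1-\epsilon)m^2\ln\ln m$, then whp the ballots are the only safe rankings under nonnegative weights, and $P$ is $(m-2)$-Euclidean.*
2. *If $n\ge(1+\epsilon)m^2\ln\ln m$, then whp every ranking is safe under nonnegative weights, and $P$ is not $(m-2)$-Euclidean.*

## 4 Discussion

The counterexamples of Chadwick et al. (2026) reflect a general obstruction. On almost every profile below the threshold, each ranking other than a ballot or its reversal is infeasible for some consistent matrix. This includes rankings one swap away from a ballot. In this range, a rule that seeks both compromise and guaranteed feasibility needs information about the features.

**Limitations:** The matrices in Theorem 3 have $m-2$ features, so a rule told that $k$ is small may have more safe choices. The theorem is asymptotic and concerns uniformly random ballots. We do not describe the safe rankings inside the threshold window.

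## 5 Technical Appendix

Throughout, $m$ is sufficiently large in terms of $\epsilon$. A zero-sum vector is *generic* if no nonempty proper subset of its entries sums to zero.

### 5.1 Above the Threshold

We begin with the classical cycle lemma.

**Lemma 1.** *Every zero-sum sequence has a rotation whose partial sums are all nonnegative. For a generic sequence, this rotation is unique. Consequently, a random ranking blocks a generic $c\in H$ with probability $2/m$.*

*Proof.* The valid rotations are those starting just after a minimum of the partial sums. Genericity makes this minimum unique. Apply this to $c$ and $-c$. ∎

*Proof of Theorem 3, part 2.* We show that whp no vector survives. Survival is an open condition that depends only on the signs of subset sums. So if some vector survives, a full-dimensional cell of the arrangement of hyperplanes $c(S)=0$ in $H$ survives.

Fix a simplex $\Gamma\subset H$ with $0$ in its interior, and choose a point of $\Gamma$ in each such cell. Before drawing the ballots, fix $\xi_1,\dots,\xi_n\in H$ small enough that adding any $\xi_i$ keeps each chosen point in its cell. If a survivor exists, the compact set
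$$U=\{c\in\Gamma:\ c+\xi_i\notin\operatorname{int}K_{\sigma_i}\cup-\operatorname{int}K_{\sigma_i}\text{ for all }i\}$$
is nonempty.

Let $c^*\in U$ be an extreme point of its convex hull. For each $i$ such that $\sigma_i$ blocks $c^*+\xi_i$, choose a prefix $S_i$ of $\sigma_i$ with $(c^*+\xi_i)(S_i)=0$. These equations and the facets of $\Gamma$ through $c^*$ determine $c^*$. Otherwise we could move slightly in both directions along a line on which they all hold, and remain in $U$.

Thus $c^*$ solves an independent system of $m-1$ equations. Such a system is specified by a set $I$ of $t$ voters, sets $(S_i)_{i\in I}$, and $m-1-t$ facets.

Fix a system with solution $c^*$. The solution depends on $\xi_i$ only through $\xi_i(S_i)$, and not at all if $i\notin I$. So for nonempty proper $S$, the quantity $(c^*+\xi_i)(S)$ is a nonconstant affine function of $\xi_i$, unless $i\in I$ and $S\in\{S_i,A\setminus S_i\}$. We choose the $\xi_i$ so that, over all systems, none of these finitely many nonconstant functions vanishes.

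For $i\notin I$, ballot $i$ then permits $c^*\in U$ with probability $1-2/m$. For $i\in I$, put $s=|S_i|$ and apply Lemma 1 to $S_i$ and its complement. The probability that $S_i$ is a prefix of $\sigma_i$ and that $\sigma_i$ blocks $c^*+\xi_i$ is at most $\binom ms^{-1}\frac2{s(m-s)}$. Summing over $S_i$ gives at most $4(1+\ln m)/m$.

Put $\rho=n/m^2$ and $\lambda=4n(1+\ln m)/m\ge m$. A union bound gives
$$\Pr[U\ne\emptyset]\le\sum_{t=0}^{m-1}\binom m{t+1}\frac{\lambda^t}{t!}\Big(1-\frac2m\Big)^{n-m}\le e^2\big(8e\rho(1+\ln m)e^{-2\rho}\big)^m .$$
This tends to $0$ when $\rho\ge(\frac12+\epsilon)L$. ∎

### 5.2 Extending a Scaffold

Let $\ell=\lceil m^{1/2000}\rceil$. For $B\subseteq A$, a ranking is *$B$-short* if its top $\ell$ positions and its bottom $\ell$ positions each contain an element of $B$. Otherwise it is *$B$-long*.

A *scaffold* is a pair $(B,x)$ with $2\le|B|\le20L$ and $x$ a generic zero-sum vector on $B$. Fix a scaffold, and put $A'=A\setminus B$ and $N=|A'|$. We extend vectors to $A$ by zeros.

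For a zero-sum $y\in\mathbb R^{A'}$, let $x\oplus y$ denote $x+\eta y$ for sufficiently small $\eta>0$. Its sum on $S$ has the sign of $x(S)$, unless $S\cap B\in\{\emptyset,B\}$, in which case it has the sign of $y(S)$. We will use the following consequence.

> $(*)$ If $\sigma$ blocks $x\oplus y$, then $sx\in K_\sigma$ for a unique sign $s$, determined by the order of $B$ in $\sigma$. The sums of $sy$ are nonnegative on prefixes disjoint from $B$ and nonpositive on suffixes disjoint from $B$.

Fix also signs $\omega\in\{\pm1\}^{A'}$ with $|\omega(A')|\le1$. Let $\mu$ be the uniform distribution on
$$\mathcal Y=\{y\in\mathbb R^{A'}:\ y(A')=0,\ \ \omega_ay_a\in[1,3]\text{ for all }a\}.$$
By the local limit theorem for uniform variables, the projection of $\mathcal Y$ onto $N-1$ coordinates has volume $\Theta(2^N/\sqrt N)$. Hence $\mu$ has density at most $1$ on its hyperplane.

Let $\theta(y,y')$ be the angle between the lines spanned by $y$ and $y'$. The volumes of a ball and of a cylinder give
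$$\mu(\text{any ball of radius }\rho\sqrt N)\le(5\rho)^{N-1},\qquad \mu\{y':\theta(y,y')\le\theta\}\le6\sqrt N(15\theta)^{N-2}.\tag{1}$$

**Lemma 2.** *Let $1/\ln m\le\theta\le1$, and let $y,y'\in\mathcal Y$ satisfy $\theta(y,y')\ge\theta$. A random ranking blocks both $x\oplus y$ and $x\oplus y'$ with probability at most $(\ln m)^{O(1)}m^{-1-\theta/20}$.*

*Proof.* Put $\Lambda=(\ln m)^2$, $p=1+\theta/20$, and $q=1+\theta/10$. Rescale $y$ and $y'$ to norm $\sqrt N$, and let $\varphi\in[\theta,\pi-\theta]$ be their angle. The planar vectors
$$\zeta_a=\Big(\frac{y_a+y'_a}{2\cos(\varphi/2)},\ \frac{y_a-y'_a}{2\sin(\varphi/2)}\Big),\qquad a\in A',$$
have mean zero, identity second-moment matrix, and norms at most $\Lambda$. If $y(S)\ge0$ and $y'(S)\ge0$, then $\sum_{a\in S}\zeta_a$ lies in the closed wedge $\mathcal C=\{|\arg z|\le(\pi-\theta)/2\}$.

Draw these vectors without replacement. Call a state *regular* if the undrawn vectors have mean of norm at most $\Lambda^2/\sqrt m$, and second-moment matrix within $\Lambda^3/\sqrt m$ of the identity. By Hoeffding's (1963) inequality for sampling without replacement, all states during the first $N/2$ draws are regular, except with probability at most $m^{-3}$.

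*Claim.* From any regular state, the probability that the next $i$ draws keep the state regular and have all their partial sums $w_t$ in $\mathcal C$ is at most $\Lambda^{12}(i+1)^{-p/2}$.

The claim is trivial for $i<\Lambda^{10}$. Otherwise put $R=\sqrt i/\Lambda^4\ge\Lambda$. Stop when $w_t\notin\mathcal C$, when $|w_t|>R$, or when the state becomes irregular.

Let $h(z)=|z|^p\cos(q\arg z)$. On $\mathcal C$ we have $q|\arg z|\le\pi/2-\theta/3$, so
$$\tfrac\theta4|z|^p\le h(z)\le|z|^p,\qquad \nabla^2h(z)=(p^2-q^2)\frac{h(z)}{|z|^2}\le-\frac{\theta^2}{40}|z|^{p-2},$$
where $\nabla^2$ is the Laplacian. Derivatives of order $j\le3$ are $O(|z|^{p-j})$.

Put $z_t=(\Lambda^5,0)+w_t$. Before stopping, $\Lambda^5\le|z_t|\le R+\Lambda^5$, and the disk of radius $\Lambda$ about $z_t$ lies in $\mathcal C$. By Taylor's theorem, the conditional expected increment of $h(z_t)$ is at most
$$|z_t|^{p-2}\Big(-\frac{\theta^2}{80}+O\Big(\frac{|z_t|\Lambda^2}{\sqrt m}+\frac{\Lambda^3}{\sqrt m}+\frac{\Lambda^3}{|z_t|}\Big)\Big).$$
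This is negative, because the error term is $O(\Lambda^{-2})$ and $\theta^2\ge\Lambda^{-1}$. The stopped process $h(z_t)$ is therefore a nonnegative supermartingale. The probability of stopping with $w_t\in\mathcal C$ and $|w_t|>R$ is at most
$$\frac{4\Lambda^{5p}}{\theta R^p}\le4\Lambda^{10}i^{-p/2}.$$

Before stopping, the increments of $|w_t|^2$ have conditional mean at least $1$ and absolute value at most $3R\Lambda$. By Azuma's inequality, the probability of not stopping within $i$ steps is at most $\exp(-\Omega(i/(R\Lambda)^2))=\exp(-\Omega(\Lambda^6))$. This proves the claim.

Now expose the positions of the elements of $B$ in the random ranking. The order of $A'$ remains uniform. Suppose $i$ alternatives precede all of $B$, and $i'$ follow all of $B$. Each pair $(i,i')$ has probability at most $|B|^2/(m(m-1))$.

Using $(*)$, apply the claim to $s\zeta$ for $\min(i,\lfloor N/4\rfloor)$ draws from the top. Then apply it to $-s\zeta$ for $\min(i',\lfloor N/4\rfloor)$ draws from the bottom. Both vectors are blocked with probability at most
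$$m^{-3}+\frac{(\ln m)^{O(1)}}{m^2}\Big(\sum_{i=1}^mi^{-p/2}\Big)^2\le(\ln m)^{O(1)}m^{-p}.\qquad∎$$

**Lemma 3.** *Let $V\subseteq\mathcal Y$ have $\mu(V)\ge e^{-2mL}$, and let $\sigma$ be a uniformly random $B$-long ranking. With probability at least $1-\exp(-\ell^{0.9})$, the vector $x\oplus y$ survives $\sigma$ for at least an $e^{-3\ell}$ fraction of $y\in V$.*

*Proof.* Condition on the positions of the elements of $B$. Either the top $\ell$ or the bottom $\ell$ positions hold a uniformly random $\ell$-subset $S$ of $A'$. By $(*)$, it suffices that $y(S)$ have one prescribed strict sign. We treat the positive sign; the other case is symmetric.

Draw the elements $a_1,\dots,a_\ell$ of $S$ in turn. Let $\Phi_t$ be the average of $\exp(y_{a_1}+\dots+y_{a_t})$ over $V$. Let $\nu_t$ be the distribution on $V$ with density proportional to this exponential, so that $\nu_t\le e^{3mL}\mu$.

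By (1) with $\rho=(\ln m)^{-4}$, every ball of radius $\rho\sqrt N$ has $\nu_t$-measure at most $1/2$. Hence
$$\sum_a\operatorname{Var}_{\nu_t}(y_a)\ge\rho^2N/2,\qquad\text{while}\qquad\sum_a\mathbb E_{\nu_t}y_a=0.$$

Any random variable with $|X|\le3$ satisfies $\ln\mathbb Ee^X\ge\mathbb EX+\frac12e^{-6}\operatorname{Var}X$. Apply this to $\ln(\Phi_{t+1}/\Phi_t)=\ln\mathbb E_{\nu_t}\exp(y_{a_{t+1}})$, and average over the undrawn alternatives. The increment has conditional mean at least $\Omega(\rho^2)-O(\ell/N)=\Omega(\rho^2)$, and it lies in $[-3,3]$.

By Azuma's inequality, $\Phi_\ell\ge2$ except with probability $\exp(-\Omega(\rho^4\ell))$. Finally, $\Phi_\ell\le1+e^{3\ell}\mu(y(S)>0\mid V)$. ∎

**Lemma 4.** *Draw $n\le(\frac12-\epsilon)m^2L$ independent, uniformly random $B$-long rankings. With probability at least $1-\exp(-\sqrt\ell)$, there is $y\in\mathcal Y$ such that $x\oplus y$ survives all of them.*

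*Proof.* Let $Z$ be the $\mu$-measure of the set of such $y$.

*Step 1: Moments.* Put $\delta=\ell^3/m^2$, so that $n\delta=o(\sqrt m)$. A random ranking is $B$-short with probability at most $\delta$. Conditioning on being $B$-long therefore changes probabilities by $O(\delta)$.

For almost every $y$, the only nonempty proper zero-sum sets of $x\oplus y$ are $B$ and $A'$. One of these is a prefix with probability $O(m^{-2})$. Lemma 1, applied to a small generic perturbation, shows that $x\oplus y$ is blocked with probability $2/m+O(\delta)$.

Let $b(y,y')$ be the probability that a uniformly random ranking blocks both $x\oplus y$ and $x\oplus y'$. Then
$$\mathbb EZ=e^{-2n/m+o(\sqrt m)},\qquad\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{o(\sqrt m)}\iint e^{nb(y,y')}\,d\mu\,d\mu .$$
Put $\theta_0=(\ln m)^{\epsilon-1}$, and split the integral according to $\theta(y,y')$.

- **Angles at most $\theta_0$.** By (1), these pairs have measure at most $e^{-(1-\epsilon-o(1))mL}$. The integrand is at most $e^{2n/m+o(m)}\le e^{(1-2\epsilon+o(1))mL}$. The contribution is $o(1)$.
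- **Angles in $(\theta_0,1/30]$.** The measure is $e^{-\Omega(m)}$. Lemma 2 gives $nb\le m(\ln m)^{O(1)}e^{-(\ln m)^\epsilon/20}=o(m)$. The contribution is $o(1)$.
- **Angles above $1/30$.** Lemma 2 gives $nb\le m^{1-1/600+o(1)}$.

The Paley–Zygmund inequality now gives
$$\Pr[Z\ge\mathbb EZ/2]\ge\exp(-m^{1-1/700}).\tag{2}$$

*Step 2: Concentration.* Let $F=\max(\ln Z,-2mL)$. Let $\Delta_i\in[0,2mL]$ be the increase in $F$ when ranking $i$ is deleted. Condition on the other rankings, and let $V\subseteq\mathcal Y$ be the set that survives them.

If $\mu(V)<e^{-2mL}$, then $\Delta_i=0$. Otherwise, let $X$ be the fraction of $V$ blocked by ranking $i$. We have $\mathbb EX\le3/m$ and $\Delta_i\le-\ln(1-X)$, so $\min(\Delta_i,3\ell)^2\le18\ell^2X$. Together with Lemma 3, this gives, conditionally on the other rankings,
$$\Pr[\Delta_i>3\ell]\le\exp(-\ell^{0.9}),\qquad\mathbb E\Delta_i^2=O(\ell^2/m).$$

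Write $\mathbb E_i$ for expectation given the first $i$ rankings, and put $Y_i=\mathbb E_i\Delta_i\ge0$. Since $F+\Delta_i$ does not depend on ranking $i$,
$$F-\mathbb EF=\sum_i(\mathbb E_{i-1}Y_i-Y_i),\qquad\sum_i\mathbb E_{i-1}Y_i^2\le v,$$
for a deterministic $v=O(mL\ell^2)$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2v/2}$ for all $\lambda\ge0$. Therefore
$$\Pr[F\ge\mathbb EF+m]\le e^{-m^2/(2v)}\le\exp(-m^{1-1/1000-o(1)}).$$
This is smaller than the bound in (2). Hence $\mathbb EF\ge\ln(\mathbb EZ/2)-m\ge-mL$.

For the lower tail, put $Y_i'=\mathbb E_i\min(\Delta_i,3\ell)$. Then
$$F-\mathbb EF\ge\sum_i(\mathbb E_{i-1}Y'_i-Y'_i)-\sum_i(Y_i-Y'_i).$$
The first sum is a martingale with increments bounded by $3\ell$ and total conditional variance at most $v$. By Freedman's (1975) inequality, it is at most $-m$ with probability at most $\exp(-m^2/(2v+6\ell m))$. By Markov's inequality, the second sum is at least $m$ with probability at most $2nL\exp(-\ell^{0.9})$.

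Thus $\Pr[F\le\mathbb EF-2m]\le\exp(-\sqrt\ell)$. Since $Z=0$ implies $F=-2mL\le\mathbb EF-2m$, the lemma follows. ∎

### 5.3 A Scaffold for Every Ranking

A scaffold $(B,x)$ is *admissible* for a profile if two conditions hold:

- At most $\sqrt m$ ballots are $B$-short.
- Each $B$-short ballot that blocks $x$ has a *private end*: an end outside $B$ that is not an end of any other $B$-short ballot.

**Lemma 5.** *Let $n\le m^2L$. Whp, for every $\tau$ that is neither a ballot nor a reversed ballot, some admissible scaffold $(B,x)$ has $x(S)>0$ for all prefixes $S$ of $\tau$.*

*Proof.* Fix a set $Q$ of $\ell$ alternatives. Put $d=\lceil4\ln m/L\rceil$ and $r=\lceil2L\rceil$. Divide the $m$ positions into $6r$ consecutive segments of nearly equal length. Say that a ballot *joins* its two ends. We first establish three properties that hold whp.

**(a)** *No pair of alternatives is joined by more than $d$ ballots.*

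The count for one pair is binomial with mean at most $3L$. It exceeds $d$ with probability at most $(3eL/d)^d=m^{-4+o(1)}$.

**(b)** *Take any set $D$ of at most $7d$ ballots, one segment for each of them, and any set $J$ of at most $6r+4$ alternatives. Some element of $Q\setminus J$ lies in all the chosen segments and is joined to no element of $J$ by any ballot.*

Fix the indices of $D$, the segments, and $J$. Start with the candidates $Q\setminus J$, and expose the ballots of $D$ in turn. While at least $\ell^{0.9}$ candidates remain, each ballot retains at least a $1/(14r)$ fraction of them, except with probability $\exp(-\ell^{0.8})$, by Hoeffding's inequality. Since $(14r)^{7d}=m^{o(1)}$, this leaves $\ell^{1-o(1)}$ candidates, even after discarding the ends of the ballots in $D$.

For each remaining candidate, the probability that no other ballot joins it to $J$ is at least $e^{-O(L^2)}=m^{-o(1)}$. These events say that disjoint bins are empty in a balls-in-bins experiment. By negative association (Dubhashi and Ranjan, 1998), the probability that all of them fail is at most the product of their failure probabilities, which is at most $\exp(-\ell^{1-o(1)})$. There are only $\exp(O(\ln^2m))$ choices to cover in a union bound.

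For the third property, let $C\subseteq A$ have at most four elements, and put $W=C\cup Q$. A $W$-short ballot is *exceptional for $C$* if either of the following holds:

- Its $2\ell$ extreme positions contain at least three elements of $W$.
- It shares an end outside $W$ with another $W$-short ballot.

**(c)** *For every such $C$, at most $\ell^5$ ballots are $W$-short and at most $27$ are exceptional.*

The number of $W$-short ballots is binomial with mean $O(\ell^4L)$. It exceeds $\ell^5$ with probability at most $2^{-\ell^5}$.

Expose the ballots in order. Flag a $W$-short ballot if it satisfies the first condition above, or if it satisfies the second with respect to an earlier ballot. While at most $\ell^5$ ballots have been $W$-short, the next ballot is flagged with probability $O(\ell^9/m^3)$. Since $n\ell^9/m^3=o(m^{-1/2})$, ten such flags occur with probability at most $m^{-5}$.

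An unflagged exceptional ballot is the first $W$-short ballot to have a particular end of some flagged ballot. Nine flags therefore account for at most $27$ exceptional ballots. A union bound over the $O(m^4)$ sets $C$ proves (c).

*A test for admissibility.* Assume (a)–(c) from now on. Let $D(C)$ consist of the ballots that are exceptional for $C$ or have both ends in $C$. We claim that a scaffold $(B,x)$ is admissible if:

1. $C\subseteq B\subseteq C\cup Q$;
2. every ballot with both ends in $B$ has both ends in $C$; and
3. $x$ survives every ballot in $D(C)$.

Every $B$-short ballot is $W$-short, so there are at most $\ell^5\le\sqrt m$ of them. Consider one outside $D(C)$. Its extreme positions contain exactly two elements of $W$, both in $B$. So each of its ends lies in $B$ or outside $W$. By condition 2, some end lies outside $W$. That end is private because the ballot is not exceptional.

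*Gadgets.* Fix $\tau$, and let $D$ be a set of at most $7d$ ballots. Since $2^{r-1}\ge7d$, we can give these ballots distinct words in $\{\pm\}^r$, all beginning with $+$.

For $g\in\{1,2,3\}$, a *gadget* $G_g$ for $D$ consists of $r$ disjoint ordered pairs in $Q$. In each ballot of $D$, pair $t$ has one member in each of the segments numbered $2(g-1)r+2t-1$ and $2(g-1)r+2t$. Letter $t$ of the ballot's word specifies which member comes first. Property (b) lets us choose the elements one at a time. We always take $J$ to contain all alternatives selected so far, which will ensure condition 2.

Let $x_G$ be the sum of $e_z-e_{z'}$ over the pairs $\{z,z'\}$ of $G$, written with $z\succ_\tau z'$. Then $x_G\in K_\tau$. A prefix of a ballot in $D$ splits at most one pair. Its $x_G$-sum is $0$ if it splits none, $+1$ if the ballot agrees with $\tau$ on the split pair, and $-1$ otherwise.

Call a ballot *mixed* on $G$ if it agrees with $\tau$ on one pair and disagrees on another. The words are distinct up to sign, so at most one ballot of $D$ is unmixed.

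*Construction.* Let $a^+$ and $a^-$ be the first and last alternatives of $\tau$. Put $x_0=e_{a^+}-e_{a^-}$ and $C_0=\{a^+,a^-\}$. Choose a gadget $G_1$ for $D(C_0)$.

**Case 1.** Every ballot of $D(C_0)$ is mixed on $G_1$. Then $x=x_0+2x_{G_1}$ survives $D(C_0)$.

If Case 1 fails, let $\sigma$ be the unmixed ballot. Let $\tilde\sigma$ be whichever of $\sigma$ and its reversal agrees with $\tau$ on all pairs of $G_1$. Since $\tilde\sigma\ne\tau$, some $a'$ lies immediately above some $a$ in $\tilde\sigma$, although $a\succ_\tau a'$.

Put $C_1=C_0\cup\{a,a'\}$ and $D_1=D(C_0)\cup D(C_1)$. Then $|D_1|\le6d+54\le7d$. Choose gadgets $G_2$ and $G_3$ for $D_1$.

**Case 2.** The ranking $\tilde\sigma$ disagrees with $\tau$ on a pair of $G_2$ or $G_3$. Then every ballot of $D(C_0)$ is mixed on the union of the three gadgets, which occupy disjoint segments. So $x=x_0+2(x_{G_1}+x_{G_2}+x_{G_3})$ survives $D(C_0)$.

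**Case 3.** The ranking $\tilde\sigma$ agrees with $\tau$ on all pairs of $G_2$ and $G_3$. Then every ballot of $D_1$ other than $\sigma$ is mixed on each of these two gadgets. Let $S$ be the prefix of $\tilde\sigma$ ending at $a'$. Choose $G\in\{G_2,G_3\}$ with no pair split by $S$, and put
$$x=x_0+2(e_a-e_{a'})+4x_G.$$
The first two terms contribute at most $3$ in absolute value to any subset sum. So $x$ survives every mixed ballot. Moreover, $x(S)\le-1$, while a prefix of $\tilde\sigma$ that splits a pair of $G$ has sum at least $1$. Hence $x$ also survives $\sigma$, and thus all of $D(C_1)$.

Take $C=C_0$ in Cases 1 and 2, and $C=C_1$ in Case 3. Let $B$ consist of $C$ and the elements of the gadgets appearing in $x$, so that $|B|\le6r+4\le20L$. Conditions 1–3 hold, and $x(S)\ge1$ for every prefix $S$ of $\tau$. A small zero-sum perturbation on $B$ makes $x$ generic and preserves all strict inequalities. ∎

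### 5.4 Completing the Proofs

*Proof of Theorem 3, part 1.* Ballots and their reversals are safe. For the converse, identify two scaffolds if they have the same set $B$ and the same signs of subset sums. There are at most $m^{20L+1}2^{2^{20L}}=\exp((\ln m)^{O(1)})$ classes.

Fix a class $(B,x)$, and condition on the indices and values of the $B$-short ballots. This determines whether the scaffold is admissible. The other ballots remain independent, uniformly random $B$-long rankings.

Suppose the scaffold is admissible. For each $B$-short ballot $\sigma$ that blocks $x$, take the sign $s$ with $sx\in K_\sigma$ and a private end $z$. Set $\omega_z=-s$ if $z$ is first in $\sigma$, and $\omega_z=s$ if it is last. These are at most $\sqrt m$ assignments, to distinct alternatives. Complete them so that $|\omega(A')|\le1$.

For every $y\in\mathcal Y$, the vector $x\oplus y$ now has a prefix sum of sign $-s$ along each such $\sigma$, as well as one of sign $s$. It therefore survives all $B$-short ballots. By Lemma 4, some $x\oplus y$ also survives all $B$-long ballots, except with probability $\exp(-\sqrt\ell)$.

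By a union bound over the classes, whp every admissible scaffold extends to a survivor. Now let $\tau$ be neither a ballot nor a reversed ballot, and take its scaffold from Lemma 5. Since $x(S)>0$ on all prefixes of $\tau$, the survivor $x\oplus y$ lies in $K_\tau$. By Theorem 1, $\tau$ is unsafe. ∎

*Proof of Theorem 4.* Redefine "$\sigma$ blocks $c$" to mean $c\in K_\sigma$. Summation by parts gives two facts. If $c\in K_\sigma$ is nonzero, every utility vector $u$ inducing $\sigma$ has $c\cdot u>0$. If $c\in H\setminus K_\sigma$, some such $u$ has $c\cdot u<0$.

*Nonnegative weights.* By Ville's theorem of the alternative, $\tau$ is infeasible with $\beta\ge0$ exactly when $c^\top M\le0$ for some nonzero $c\in K_\tau$. If $M$ is consistent, this $c$ survives all ballots. Conversely, given a survivor $c\in K_\tau$, take one column $u_i$ for each ballot, inducing that ballot and satisfying $c\cdot u_i<0$. So the safety criterion of Theorem 1 holds with the new meaning of blocking.

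A generic vector is now blocked with probability $1/m$. The proof of Theorem 3 changes only as follows.

- The final bound in Section 5.1 becomes $e(4e\rho(1+\ln m)e^{-\rho})^m$. It tends to $0$ for $\rho\ge(1+\epsilon)L$.
- Lemmas 2 and 3 remain valid, since fewer vectors are blocked.
- In Lemma 4, $2/m$ becomes $1/m$. With $\epsilon/2$ in place of $\epsilon$, its proof covers $n\le(1-\epsilon)m^2L$.
- In Lemma 5, if the unmixed ballot disagrees with $\tau$ throughout $G_1$, the vector of Case 1 already survives it. Otherwise $\tilde\sigma=\sigma$. So we need only that $\tau$ is not a ballot.

*Euclidean preferences.* Suppose $P$ is represented with alternatives at points $\alpha_a\in\mathbb R^{m-2}$. Choose a nonzero $c\in H$ with $\sum_ac_a\alpha_a=0$, with its sign chosen so that $\kappa=\sum_ac_a\|\alpha_a\|^2\ge0$. A voter at $z$ has utility $u_a=-\|z-\alpha_a\|^2$, and $c\cdot u=-\kappa\le0$. So $c$ survives every ballot. Above the threshold, whp no such vector exists.

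Below the threshold, whp there is a survivor $c=x\oplus y$, which has at least three positive entries. The space $H\cap c^\perp$ has codimension two in $\mathbb R^A$, so it contains a nonzero vector supported on three of these entries. Extend that vector to a basis of $H\cap c^\perp$. Use the basis as the columns of a matrix with rows $\alpha_a\in\mathbb R^{m-2}$, and scale up the first column until $\kappa=\sum_ac_a\|\alpha_a\|^2>0$.

Each ballot is induced by some $u$ with $c\cdot u<0$, which we rescale so that $c\cdot u=-\kappa$. The vector $(u_a+\|\alpha_a\|^2)_a$ is then orthogonal to $c$, and hence is an affine function of $\alpha_a$. Thus $u_a=-\|z-\alpha_a\|^2+\text{const}$ for some $z\in\mathbb R^{m-2}$, and $P$ is $(m-2)$-Euclidean. ∎
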